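# Minimax-Optimal Subspaces for Covariance Projection in Anisotropic Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-aware spectral clustering projects a mixture of $K$ anisotropic Gaussians onto the span of its centers, and in doing so loses part of the oracle error exponent. We ask how much of the loss is recovered by the best subspace of dimension $r$. Suppose that all covariance eigenvalues lie in $[1,\kappa]$. As $K\to\infty$, the worst-case ratio of the oracle to the projected signal-to-noise ratio has three plateaus. It tends to the Kantorovich constant $(\kappa+1)/(2\sqrt\kappa)$ for $K-1\le r\le K\exp((\log K)^{o(1)})$, so the center span is asymptotically optimal there. It tends to the smaller constant $\sqrt{2\kappa+2}-\sqrt\kappa$ for $K^{1+\epsilon}\le r=o(K^2)$. It equals one exactly when $r\ge K(K-1)/2$. A semidefinite program attains the middle plateau in dimension $K^{1+o(1)}$. The upper bound rests on a decomposition of arbitrary families of subspaces into shared and nearly orthogonal parts. The lower bounds come from the simplex and from Reed–Muller codes.

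## 1 Introduction

Low-dimensional linear embeddings are a standard first step in clustering. Consider a Gaussian mixture with components $\mathcal N(\theta_a,\Sigma_a)$, $a\in[K]$, in $\mathbb R^p$. Fix $\kappa>1$, and let $\Theta(K,\kappa)$ be the class of such mixtures, in any dimension $p$, with distinct centers and $I\preceq\Sigma_a\preceq\kappa I$.

Let $L$ be a subspace with orthonormal basis $V$. The projected components have centers $V^\top\theta_a$ and covariances $S_a=V^\top\Sigma_aV$. Put $Q_a(x)=(x-V^\top\theta_a)^\top S_a^{-1}(x-V^\top\theta_a)$ and
$$
\mathsf{SNR}_{ab}(L)^2=\min\{Q_a(x):Q_a(x)=Q_b(x)\},\qquad \mathsf{SNR}(L)=\min_{a\ne b}\mathsf{SNR}_{ab}(L).
$$
With $\|w\|_a=(w^\top\Sigma_aw)^{1/2}$, an equivalent form, going back to Anderson and Bahadur (1962), is
$$
\mathsf{SNR}_{ab}(L)=\max_{0\neq w\in L}\frac{\langle w,\theta_b-\theta_a\rangle}{\|w\|_a+\|w\|_b}.\tag{1}
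$$
In the small-noise limit, the Bayes error of a projected observation is $\exp(-(1+o(1))\mathsf{SNR}(L)^2/2)$. Lemma D.1 recalls both facts.

Huang and Gu (2025) take $L$ to be the span of the centers, so that $\mathsf{SNR}(L)$ is their $\mathsf{SNR}^{\mathsf{mod}}$. Their COPO algorithm attains this exponent in moderately high dimension. They also show that it cannot be improved in the minimax sense when $p\gg n$, because better directions cannot be learned. When the covariances can be learned, the oracle value $\mathsf{SNR}(\mathbb R^p)$ is attainable in the ambient space (Chen and Zhang, 2024). These results do not isolate the cost of the small embedding itself, which leads to two questions:

- *If the subspace could be chosen with full knowledge of the parameters, would anything of comparable dimension beat the center span?*
- *How does the guaranteed exponent grow with the embedding dimension?*

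For a common covariance, the $K-1$ discriminant directions of Fisher and Rao lose nothing (Rao, 1948). For unequal covariances, the answers are encoded in the minimax distortion
$$
\Delta_\kappa(K,r)=\sup_{\Theta(K,\kappa)}\ \inf_{\dim L\le r}\ \frac{\mathsf{SNR}(\mathbb R^p)}{\mathsf{SNR}(L)}.
$$
We (i) give a convex method for choosing $L$; (ii) prove that dimension $K^{1+o(1)}$ always suffices for a distortion strictly below the Kantorovich constant; and (iii) prove two lower bounds showing that both constants are sharp.

### 1.1 Trace-Minimizing Projection

By (1), each pair of components needs only one good direction, and the acceptable directions form a convex set. Trace-Minimizing Projection (TMP, Algorithm 1) selects one direction per pair so that all of them fit in an ellipsoid of least trace. It then keeps the long axes of that ellipsoid. On every mixture, and with a slack $1+\epsilon$ in distortion, the number of axes kept is within a factor $\kappa/\epsilon^2$ of the smallest possible dimension.

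### 1.2 Theoretical Guarantees

Write
$$
D_1=\frac{\kappa+1}{2\sqrt\kappa},\qquad D_*=\sqrt{2\kappa+2}-\sqrt\kappa,\qquad N=\binom K2 .
$$
Then $1<D_*<D_1$. Two guarantees follow from classical facts. The center span has distortion at most $D_1$, and the $N$ maximizers in (1) span a subspace with no distortion. Our main upper bound lies between them.

**Theorem** (Informal upper bound; formal version in Theorem 3.2). *Every mixture in $\Theta(K,\kappa)$ has a subspace of dimension $K^{1+o(1)}$ that preserves all pairwise signal-to-noise ratios within a factor $D_*+o(1)$.*

The covariances may be completely unrelated. Even so, $K^{o(1)}$ directions per component improve the guarantee for all $N$ pairs at once.

### 1.3 Fundamental Limits and Minimax Lower Bounds

The first lower bound shows that $D_*$ cannot be improved until $r$ is of order $K^2$. Thus $K^{1.01}$ and $K^{1.99}$ dimensions have the same limiting worst-case value. The second shows that $D_1$ cannot be improved with $K(\log K)^C$ dimensions, for any $C$. The center span is therefore asymptotically minimax for a geometric reason, even with unlimited data.

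**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $P_L$ for the orthogonal projection onto $L$. The pairwise distortion of $L$ is
$$
\mathrm{Dist}(L)=\max_{a\ne b}\frac{\mathsf{SNR}_{ab}(\mathbb R^p)}{\mathsf{SNR}_{ab}(L)}\ \ge\ \frac{\mathsf{SNR}(\mathbb R^p)}{\mathsf{SNR}(L)} .
$$
Upper bounds are proved for the larger quantity and lower bounds for the smaller. For $\beta\in(0,1]$, let $D(\beta)$ be the unique root in $(1,\sqrt\kappa)$ of
$$
D^2-1=\beta(\sqrt\kappa-D)^2.\tag{2}
$$
This function is continuous and increasing, with $D(1/2)=D_*$ and $D(1)=D_1$.

**Organization.** Section 2 presents the subspace decomposition and the algorithm. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2 New Shared-Subspace Theory and TMP

### 2.1 Shared and Private Directions

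Suppose that each component is assigned a small subspace. Two of these subspaces can meet at arbitrary angles. The next theorem enlarges them so that any two consist of a shared part and two nearly orthogonal private parts. It also closes each subspace under its own covariance for a prescribed number of steps.

**Theorem 2.1** (Shared-subspace decomposition). *Fix an integer $J\ge1$ and let $K\ge K_0(J)$. Let $\Sigma_1,\dots,\Sigma_K$ be linear maps of $\mathbb R^p$, and let $A_1^0,\dots,A_K^0$ be subspaces of dimension at most $(\log K)^4$. There is a subspace $L$ with*
$$
\dim L\le K\exp\big((\log K)^{1-1/(J+2)}\big)
$$
*and the following property. For each pair $a\ne b$, the space $L$ contains increasing chains of subspaces $(A^j),(B^j),(H^j)$, $0\le j\le J$, with $A^0=A_a^0$ and $B^0=A_b^0$, such that for $0\le j<J$,*
$$
H^{j+1}\subseteq A^{j+1}\cap B^{j+1},\qquad \Sigma_aA^j\subseteq A^{j+1},\qquad \Sigma_bB^j\subseteq B^{j+1},\tag{3}
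$$
$$
\big\|P_{A^j}(I-P_{H^{j+1}})P_{B^j}\big\|\le(\log K)^{-2}.\tag{4}
$$

To see why this helps, let $w$ maximize (1), and suppose that $L$ retains only a part $w'$ of it. The discarded part was useful because it cancelled noise in $w'$. Under $\Sigma_a$ it can now cancel noise only in the part of $w'$ that is private to $b$. Under $\Sigma_b$ it can do so only in the part private to $a$. These parts are orthogonal, so on average they carry at most half of $|w'|^2$. This is how $\beta=1/2$ replaces $\beta=1$ in (2).

### 2.2 Trace-Minimizing Projection

Theorem 2.1 is used only to show that a good subspace exists. The algorithm does not construct the decomposition.

> **Algorithm 1: Trace-Minimizing Projection (TMP)**
>
> **Input:** parameters $(\theta_a,\Sigma_a)_{a\in[K]}$, a target $D\ge1$, a tolerance $\epsilon>0$.
>
> 1. Compute $s_{ab}=\mathsf{SNR}_{ab}(\mathbb R^p)$ for all $a<b$.
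> 2. Minimize $\operatorname{Tr}X$ over symmetric $X$ and vectors $w_{ab}$, subject to
> $$w_{ab}w_{ab}^\top\preceq X,\qquad \|w_{ab}\|_a+\|w_{ab}\|_b\le1,\qquad \langle w_{ab},\theta_b-\theta_a\rangle\ge s_{ab}/D .$$
>
> **Output:** the span $\widehat L$ of the center differences and of the eigenvectors of $X$ with eigenvalues above $\epsilon^2/(4\kappa)$.

Step 1 consists of second-order cone programs. By Schur complements, Step 2 is a semidefinite program of polynomial size. It is always feasible, with $X=I/4$.

### 2.3 Related Work

Projection onto the center span underlies spectral methods for mixtures (Vempala and Wang, 2004). The bound $D_1$ is Kantorovich's inequality, which Bickel and Levina (2004) used to compare the independence rule with Fisher's rule. For unequal covariances, Loog and Duin (2004) select linear features by a Chernoff criterion. Bandeira, Mixon and Recht (2014) study projections that keep ellipsoids disjoint, and discuss the cost $\binom K2$ of treating pairs separately. Anderson et al. (2024) find separation-preserving projections of non-spherical mixtures from samples. To our knowledge, the worst-case trade-off between dimension and exponent for $K\le r<N$ has not been determined before.

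Several of our tools have precedents. Trace minimization for linear embeddings appears in Hegde et al. (2015). The link between small-set expansion and the number of large eigenvalues is due to Arora, Barak and Steurer (2015); Lemma B.1 is a variant for very small thresholds. The centers in Theorem 4.2 form a subgraph of the short code graph of Barak et al. (2015). The telescoping over scales in Lemma C.1 is in the spirit of Fakcharoenphol, Rao and Talwar (2004). The picture of subspaces that are orthogonal over their intersection was suggested by one-basedness in Chevalier and Hrushovski (2021).

## 3 Theoretical Guarantees

### 3.1 Guarantee for the Center Span

We first record the classical baseline.

**Proposition 3.1.** *If $L$ contains all differences $\theta_b-\theta_a$, then $\mathrm{Dist}(L)\le D_1$. Hence $\Delta_\kappa(K,r)\le D_1$ for $r\ge K-1$. Moreover, $\Delta_\kappa(K,r)=1$ for $r\ge N$.*

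### 3.2 Guarantee in Nearly Linear Dimension

**Theorem 3.2.** *For every $\kappa>1$ and $\epsilon>0$ there are $\tau<1$ and $K_0$ with the following property. If $K\ge K_0$, every mixture in $\Theta(K,\kappa)$ has a subspace $L$ with*
$$
\dim L\le K\exp\big((\log K)^\tau\big),\qquad \mathrm{Dist}(L)\le\sqrt{2\kappa+2}-\sqrt\kappa+\epsilon .
$$

**Proposition 3.3.** *If some subspace of dimension $r$ has pairwise distortion at most $D$, then TMP returns $\widehat L$ with*
$$
\dim\widehat L\le K-1+\kappa r/\epsilon^2,\qquad \mathrm{Dist}(\widehat L)\le(1+\epsilon)D .
$$

In particular, TMP with target $D_*+\epsilon$ returns a subspace of dimension at most $K^{1+o(1)}$.

### 3.3 Implications of the Upper Bounds

*Retained exponent.* Distortion $D$ retains a fraction $D^{-2}$ of the oracle exponent. For $\kappa=4$, the guaranteed fraction rises from $0.64$ to about $0.74$. For $\kappa=25$, it rises from about $0.148$ to about $0.205$.

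*Mild anisotropy.* As $\kappa\downarrow1$, we have $1-D_1^{-2}\sim(\kappa-1)^2/4$ and $1-D_*^{-2}\sim(\kappa-1)^2/8$. Nearly linear dimension therefore recovers half of the worst-case loss.

*Strong anisotropy.* As $\kappa\to\infty$, the guaranteed fraction rises from $(4+o(1))/\kappa$ to $(3+2\sqrt2+o(1))/\kappa$.

## 4 Minimax Lower Bounds and Fundamental Limits

Both lower bounds use one construction. We place a graph on the components and give each edge its own auxiliary coordinate, on which all centers vanish. The noise in that coordinate is correlated with the noise along the edge. A subspace of dimension much smaller than the number of edges must nearly miss one of these coordinates.

### 4.1 Lower Bound Regarding $D_*$

**Theorem 4.1.** *There is $c_\kappa>0$ such that for all $K\ge2$ and $1\le r<N$,*
$$
\Delta_\kappa(K,r)\ge\max\left\{\frac{D_*}{1+\sqrt{\kappa r/N}},\ \sqrt{1+c_\kappa(1-r/N)}\right\}.
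$$

Here the centers form a regular simplex and the graph is complete. The second term shows that even approaching the oracle exponent requires $(1-o(1))N$ dimensions.

### 4.2 Lower Bound Regarding $D_1$

To force a larger distortion, the edges at each center must be closer to orthogonal. Reed–Muller codes allow this at a large degree.

**Theorem 4.2.** *Let $k\ge2$ be an integer and suppose that $\log_2K\ge(2k+1)^k$. Put $d_k=2^{(\log_2K)^{1/k}-2k-1}$. Then for all $r\ge1$,*
$$
\Delta_\kappa(K,r)\ge\frac{D(1-2^{-k})}{1+\sqrt{4\kappa r/(Kd_k)}} .
$$

Taking $k=2$ shows that Theorem 3.2 requires $\tau\ge1/2$ when $\epsilon$ is small. A factor of the form $\exp((\log K)^\tau)$ is therefore unavoidable.

**Corollary 4.3** (Three plateaus). *Fix $\kappa>1$ and let $K\to\infty$. Then $\Delta_\kappa(K,r)$ has the limits in Table 1. For every $K\ge2$, it equals one if and only if $r\ge N$.*

**Table 1.** Regimes of the embedding dimension.

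| Dimension | Limit of $\Delta_\kappa(K,r)$ | Upper bound | Lower bound |
|---|---|---|---|
| $K-1\le r\le K\exp((\log K)^{o(1)})$ | $\dfrac{\kappa+1}{2\sqrt\kappa}$ | Proposition 3.1 | Theorem 4.2 |
| $K\exp((\log K)^{1-o(1)})\le r=o(K^2)$ | $\sqrt{2\kappa+2}-\sqrt\kappa$ | Theorem 3.2 | Theorem 4.1 |
| $r\ge K(K-1)/2$ | $1$ | Proposition 3.1 | trivial |

For the first row, let $K\to\infty$ and then $k\to\infty$ in Theorem 4.2. For the second, let $K\to\infty$ and then $\epsilon\to0$ in Theorem 3.2.

## 5 Conclusion and Discussion

In the worst case, the center span is as good as any subspace of dimension $K\,\mathrm{polylog}\,K$. A better constant becomes available at dimension $K^{1+o(1)}$, and it remains optimal until the dimension is quadratic.

These results concern population parameters, and they do not address estimating the larger subspace from data. The exponent $\tau$ in Theorem 3.2 comes from a compactness argument, and $K_0$ is large, whereas Proposition 3.3 holds for every $K$. The exact distortion remains open in the two transition windows: $r=K\exp((\log K)^\tau)$ with fixed $\tau\in(0,1)$, and $r=\lambda N$ with fixed $\lambda\in(0,1)$.

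## References

- Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P. K., and Steurer, D. (2024). Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.
- Anderson, T. W. and Bahadur, R. R. (1962). Classification into two multivariate normal distributions with different covariance matrices. *Ann. Math. Statist.* 33.
- Arora, S., Barak, B., and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *J. ACM* 62.
- Bandeira, A. S., Mixon, D. G., and Recht, B. (2014). Compressive classification and the rare eclipse problem. arXiv:1404.3203.
- Barak, B., Gopalan, P., Håstad, J., Meka, R., Raghavendra, P., and Steurer, D. (2015). Making the long code shorter. *SIAM J. Comput.* 44.
- Berlekamp, E. R. and Sloane, N. J. A. (1969). Restrictions on weight distribution of Reed–Muller codes. *Information and Control* 14.
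- Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, "naive Bayes", and some alternatives when there are many more variables than observations. *Bernoulli* 10.
- Chen, X. and Zhang, A. Y. (2024). Achieving optimal clustering in Gaussian mixture models with anisotropic covariance structures. *NeurIPS*.
- Chevalier, A. and Hrushovski, E. (2021). Piecewise interpretable Hilbert spaces. arXiv preprint.
- Fakcharoenphol, J., Rao, S., and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* 69.
- Hegde, C., Sankaranarayanan, A. C., Yin, W., and Baraniuk, R. G. (2015). NuMax: a convex approach for learning near-isometric linear embeddings. *IEEE Trans. Signal Process.* 63.
- Huang, C. and Gu, Y. (2025). Minimax-optimal spectral clustering with covariance projection for high-dimensional anisotropic mixtures. arXiv:2502.02580.
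- Loog, M. and Duin, R. P. W. (2004). Linear dimensionality reduction via a heteroscedastic extension of LDA: the Chernoff criterion. *IEEE Trans. Pattern Anal. Mach. Intell.* 26.
- MacWilliams, F. J. and Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.
- Rao, C. R. (1948). The utilization of multiple measurements in problems of biological classification. *J. Roy. Statist. Soc. B* 10.
- Vempala, S. and Wang, G. (2004). A spectral algorithm for learning mixture models. *J. Comput. System Sci.* 68.

## A Proofs of Lower Bounds

### A.1 Covariance Construction

Let $c\in[0,1)$. Take distinct unit vectors $\theta_a$ and a graph with edge set $E$ such that $\langle\theta_a,\theta_b\rangle=c$ on every edge. Assume that for each $a$, the unit vectors
$$
f_{ab}=\frac{\theta_b-c\theta_a}{\sqrt{1-c^2}},\qquad b\sim a,
$$
are mutually orthogonal. They are automatically orthogonal to $\theta_a$. Set
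$$
\beta=\frac{1+c}2,\qquad D=D(\beta),\qquad h=\kappa-\sqrt\kappa D,\qquad x=\frac h{\kappa-h}=\frac{\sqrt\kappa-D}{D}.
$$
Since $0<h<\kappa-1$, we can write $h=(\kappa-1)\cos^2\phi$ with $\phi\in(0,\pi/2)$. Equation (2) gives
$$
1+\beta h=D^2(1+\beta x),\qquad \beta x^2\le1.\tag{5}
$$
For each edge, add a unit vector $g_{ab}=-g_{ba}$ orthogonal to all centers and to the vectors of the other edges. Define
$$
q_{ab}=\cos\phi\,f_{ab}+\sin\phi\,g_{ab},\qquad \Sigma_a=I+(\kappa-1)\sum_{b\sim a}q_{ab}q_{ab}^\top .
$$
For fixed $a$ the $q_{ab}$ are orthonormal, so $I\preceq\Sigma_a\preceq\kappa I$.

**Lemma A.1.** *For an edge $ab$, put $v_{ab}=(\theta_b-\theta_a)/|\theta_b-\theta_a|$. Over $\mathbb R^p$, the ratio (1) is maximized by $w^*_{ab}=v_{ab}-s_*g_{ab}$, where $s_*>0$ depends only on $\kappa$ and $\beta$, and*
$$
\|w_{ab}^*\|_a^2=\|w_{ab}^*\|_b^2=1+\beta x,\qquad \mathsf{SNR}_{ab}(\mathbb R^p)^2=\frac{1-\beta}{1+\beta x}.
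$$
*For every $L$ of dimension at most $r$, some edge satisfies*
$$
\frac{\mathsf{SNR}_{ab}(\mathbb R^p)}{\mathsf{SNR}_{ab}(L)}\ge\frac{D(\beta)}{1+\sqrt{\kappa r/|E|}} .\tag{6}
$$

*Proof.* Write $v=v_{ab}$ and $g=g_{ab}$. The space $S=\operatorname{span}(\theta_a,\theta_b,g)$ is invariant under $\Sigma_a$ and $\Sigma_b$, so projecting onto it increases neither norm. The reflection of $S$ that fixes $v$ and $g$ and negates $\theta_a+\theta_b$ sends $q_{ab}$ to $-q_{ba}$. It therefore exchanges the two norms. By convexity, projecting onto $\operatorname{span}(v,g)$ does not increase $\|w\|_a+\|w\|_b$. It also preserves $\langle w,v\rangle$.

Since $\langle v,f_{ab}\rangle=\sqrt\beta$,
$$
\|v-sg\|_a^2=\|v-sg\|_b^2=1+s^2+(\kappa-1)(\sqrt\beta\cos\phi-s\sin\phi)^2 .
$$
This equals $1+\beta h$ at $s=0$, and its minimum is $1+\beta x$, attained at some $s_*>0$. As $|\theta_b-\theta_a|^2=4(1-\beta)$, the first assertion follows. By (5), we also have $\mathsf{SNR}_{ab}(g^\perp)=\mathsf{SNR}_{ab}(\mathbb R^p)/D$.

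The sum of $|P_Lg_{ab}|^2$ over the edges is at most $r$. Choose an edge for which this quantity is at most $r/|E|$. For $w\in L$, the vector $w^\circ=w-\langle w,g\rangle g$ lies in $g^\perp$ and has the same inner product with $v$. Moreover,
$$
\|w^\circ\|_a\le\|w\|_a+\sqrt{\kappa r/|E|}\,|w|\le\big(1+\sqrt{\kappa r/|E|}\big)\|w\|_a,
$$
and likewise for $b$. This proves (6). ∎

### A.2 Proof of Theorem 4.1

Take orthonormal centers and the complete graph, so that $c=0$ and $\beta=1/2$. All pairs have the same oracle value, and (6) gives the first bound.

For the second bound, note that the Gram matrix of the $N$ vectors $w^*_{ab}$ is at least $s_*^2I$. By the Eckart–Young theorem, their squared distances to $L$ sum to at least $s_*^2(N-r)$. Fix a pair whose vector $w^*$ has squared distance at least $s_*^2(1-r/N)$ from $L$.

Let $w\in L$ satisfy $\langle w,v\rangle=1$; if there is no such $w$, then $\mathsf{SNR}(L)=0$. Put $z=w-w^*$, so that $z\perp v$, and let $M^2=1+x/2$. For $i\in\{a,b\}$,
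$$
\|w\|_i^2=(M+\ell_i)^2+\min_t\|z-tw^*\|_i^2,\qquad \ell_i=\langle\Sigma_iw^*,z\rangle/M .
$$
Optimality of $w^*$ gives $\ell_a+\ell_b=0$. Since $z\perp v$, the minimum over $t$ is at least $|z|^2/(1+s_*^2)$. The triangle inequality in $\mathbb R^2$ now yields
$$
\|w\|_a+\|w\|_b\ge2\sqrt{M^2+|z|^2/(1+s_*^2)} .
$$
The second bound follows with $c_\kappa=s_*^2/((1+s_*^2)M^2)$. ∎

### A.3 Proof of Theorem 4.2

We use two facts about the code $\mathrm{RM}(k,m)$ of polynomials of degree at most $k$ on $\mathbb F_2^m$.

- Every nonzero word has weight at least $2^{m-k}$, with equality exactly for indicators of affine subspaces of codimension $k$ (MacWilliams and Sloane, 1977, Chapter 13).
- Every weight in $[2^{m-k},2^{m-k+1})$ has the form $2^{m-k+1}-2^i$ (Berlekamp and Sloane, 1969). Hence a nonzero weight that is not minimal is at least $\frac32\,2^{m-k}$.

*Step 1: Centers.* Put $q=2^k$, $\ell=\lfloor((\log_2K)^{1/k}-1)/k\rfloor\ge2$ and $m=k\ell$. Identify $\Omega=\mathbb F_q^\ell$ with $\mathbb F_2^m$. Let $F_1,\dots,F_d$ be the $\mathbb F_q$-linear hyperplanes of $\Omega$, so that $d\ge2^{m-k}\ge d_k$. Let $\mathcal C$ be the binary span of their indicators. Then $\mathcal C\subseteq\mathrm{RM}(k,m)$, and $|\mathcal C|\le2^{(m+1)^k}\le K$.

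For $a\in\mathcal C$, set $\theta_a=2^{-m/2}((-1)^{a(y)})_{y\in\Omega}$. Join $a$ to $b=a+1_{F_i}$ for each $i$. Then $c=1-2/q$ and $\beta=1-1/q$, and coordinatewise
$$
\theta_b-c\theta_a=-2\theta_a\cdot(1_{F_i}-1/q).
$$
Two distinct hyperplanes meet in a fraction $q^{-2}$ of $\Omega$, so these $d$ vectors are orthogonal. The construction of Section A.1 applies.

*Step 2: Non-adjacent centers are farther apart.* Let $a\ne b$, and let $\omega$ be the relative weight of $a+b$. Suppose that $\omega<3/(2q)$. Then the support $F$ of $a+b$ is a binary affine subspace of codimension $k$.

Every word of $\mathcal C$ is invariant under multiplication by $\mathbb F_q^*$. The direction space $F+F$ is therefore an $\mathbb F_q$-linear hyperplane. For $y\in F$ and $\lambda\in\mathbb F_q\setminus\{0,1\}$ we have $(1+\lambda)y\in F+F$, and hence $y\in F+F$. Thus $F=F+F$, and $a\sim b$. Consequently, non-adjacent pairs have $\omega\ge3/(2q)$.

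*Step 3: The edges determine the oracle value.* Let $a,b$ be non-adjacent, with unit difference vector $v$. Then $|\theta_b-\theta_a|^2=4\omega$ and $\langle v,\theta_a\rangle^2=\omega$. Hence $\sum_{a'\sim a}\langle v,f_{aa'}\rangle^2\le1-\omega$, and the same holds at $b$. Take
$$
w=v-s\sum_{a'\sim a}\langle v,f_{aa'}\rangle g_{aa'}-s\sum_{b'\sim b}\langle v,f_{bb'}\rangle g_{bb'} .
$$
The two sums involve different edges, so
$$
\max(\|w\|_a^2,\|w\|_b^2)\le1+2(1-\omega)\big[s^2+(\kappa-1)(\cos\phi-s\sin\phi)^2\big].
$$
The minimum of the bracket over $s$ is $x$. Therefore
$$
\mathsf{SNR}_{ab}(\mathbb R^p)^2\ge\frac{\omega}{1+2(1-\omega)x}\ge\frac{3/q}{2+(4-6/q)x}\ge\frac{1/q}{1+\beta x}.
$$
The last inequality is equivalent to $(1-3/q)x\le1$, which holds because $x\le1/\beta$ by (5). The right-hand side is the value on an edge.

*Step 4: Padding.* Place $\lfloor K/|\mathcal C|\rfloor$ copies of this mixture in orthogonal spaces, extending each covariance by the identity. Add components with identity covariance until there are $K$. Translate the copies and the added centers far apart. Since $\mathsf{SNR}_{ab}(\mathbb R^p)\ge|\theta_b-\theta_a|/(2\sqrt\kappa)$, the edges still attain the minimum. There are at least $Kd/4$ edges, with orthonormal auxiliary vectors, so the proof of (6) gives the result. ∎

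## B Proof of the Shared-Subspace Decomposition

Let $K\ge8$, $\eta\in(0,1]$ and $t=\lceil(2/\eta)\log\log(2K)\rceil$. We first find a subgraph with few large eigenvalues. On that subgraph, a single small subspace accounts for almost all overlaps.

**Lemma B.1.** *Every graph on $[K]$ with edge set $E\ne\emptyset$ has a subgraph $(V',E')$, nonempty and without isolated vertices, such that $|V'|\le K^{1+\eta}|E'|/|E|$ and whose simple random walk matrix $W$ satisfies $\operatorname{Tr}W^{2t}\le22^t$.*

*Proof.* Choose a subgraph maximizing $|E'|/|V'|^{1+\eta}$. Comparison with the whole graph gives the bound on $|V'|$. Every degree is at least $|E'|/|V'|$, since otherwise deleting a vertex would increase the ratio. The stationary law therefore satisfies $\pi(a)\ge1/(2|V'|)$.

Let $(X,X')$ be a uniform oriented edge of the subgraph. By maximality, every $S\subseteq V'$ satisfies
$$
\mathbb P(X,X'\in S)\le(|S|/|V'|)^{1+\eta}\le4\pi(S)^{1+\eta}.
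$$
In the rest of this proof, norms and inner products are those of $L^2(\pi)$. Let $h\ge0$ with $\mathbb E_\pi h=1$. Markov's and Hölder's inequalities give
$$
\mathbb E\min(h(X),h(X'))^2\le\int_0^\infty8s^{1-\eta}\,\pi(h>s)\,ds\le8\,\mathbb E_\pi h^{2-\eta}\le8\|h\|^{2-2\eta}.
$$
Also $\mathbb E\max(h(X),h(X'))^2\le2\|h\|^2$. By Cauchy–Schwarz, $\langle h,Wh\rangle\le4\|h\|^{2-\eta}$.

For a probability density $f$, apply this to $h=(f+Wf)/2$. Nonnegativity and $\|h\|\le\|f\|$ give
$$
\|Wf\|^2\le2\langle h,Wh\rangle\le8(\|f\|^2)^{1-\eta/2}.
$$
Start from $f_a=1_{\{a\}}/\pi(a)$, for which $\|f_a\|^2\le2K$, and iterate:
$$
\log\|W^tf_a\|^2\le(2/\eta)\log8+(1-\eta/2)^t\log(2K)\le t\log8+1 .
$$
Finally, $\operatorname{Tr}W^{2t}=\sum_a\pi(a)\|W^tf_a\|^2\le e\,8^t\le22^t$. ∎

**Lemma B.2.** *On this subgraph, let $\Pi_a$ be orthogonal projections of rank at most $m$, where $m\ge88$. There is a subspace $H$ of dimension at most $2m^{14t+4}$ such that every orthogonal projection $Q$ vanishing on $H$ satisfies*
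$$
\mathbb E\|\Pi_XQ\Pi_{X'}\|_F^2\le m^{-2}.
$$

*Proof.* Let $(\varphi_i)$ be an orthonormal eigenbasis of $W$ in $L^2(\pi)$, with eigenvalues $\lambda_i$. Put $T_i=\sum_a\pi(a)\varphi_i(a)\Pi_a$. Each $T_i$ is symmetric with nuclear norm at most $m$, and $\sum_i\|T_i\|_F^2\le m$ by Parseval's identity. Expanding in the eigenbasis,
$$
\mathbb E\|\Pi_XQ\Pi_{X'}\|_F^2=\mathbb E\operatorname{Tr}\big[(Q\Pi_XQ)(Q\Pi_{X'}Q)\big]=\sum_i\lambda_i\|QT_iQ\|_F^2 .
$$
Indices with $|\lambda_i|\le1/(2m^3)$ contribute at most $m^{-2}/2$. By Lemma B.1, there are at most $22^t(2m^3)^{2t}\le m^{7t}$ other indices.

For each of these, put into $H$ all eigenvectors of $T_i$ whose eigenvalues exceed $\rho=m^{-7t-3}/2$ in absolute value. Then $\dim H\le m^{7t}\cdot m/\rho=2m^{14t+4}$. Each such index has $\|QT_iQ\|_F^2\le\rho m$, so together they contribute at most $m^{-2}/2$. ∎

**Proof of Theorem 2.1.** Set $\eta=(\log K)^{-1/(J+1)}$, $m_0=\lceil(\log K)^4\rceil$ and $m_{j+1}=m_j^{20t}$. Begin with $L=\{0\}$, and let $E$ be the set of all pairs. While $E\ne\emptyset$, perform the following round.

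Take the subgraph $(V',E')$ of Lemma B.1 and set $H^0=\{0\}$. Given spaces $A_a^j\supseteq H^j$, $a\in V'$, of dimension at most $m_j$, apply Lemma B.2 to their projections with $m=m_j$. With the resulting $H$, define
$$
H^{j+1}=H^j+H,\qquad A_a^{j+1}=A_a^j+\Sigma_aA_a^j+H .
$$
Then $\dim A_a^{j+1}\le2m_j+2m_j^{14t+4}\le m_{j+1}$. For every edge $ab\in E'$, the chains $A^j=A_a^j$ and $B^j=A_b^j$ satisfy (3).

By Markov's inequality, (4) fails at a given level on at most a fraction $(\log K)^{-4}$ of $E'$. For large $K$, at least half of $E'$ thus satisfies (4) at all $J$ levels. Remove these edges from $E$, and add the spaces $A_a^J$, $a\in V'$, to $L$.

Let $e_i$ be the size of $E$ before round $i$. That round uses at most $2K^{1+\eta}(e_i-e_{i+1})/e_i$ vertices. Since $\sum_i(e_i-e_{i+1})/e_i\le1+\log N$, we obtain
$$
\dim L\le2(1+\log N)K^{1+\eta}m_J .
$$
Now $\log m_J=(20t)^J\log m_0$, so
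$$
\log(\dim L/K)\le C_J(\log K)^{J/(J+1)}(\log\log K)^{J+1}.
$$
This is at most $(\log K)^{1-1/(J+2)}$ for large $K$. ∎

## C Proofs of the Upper Bounds

### C.1 Splitting the Center Differences

The distances between centers may range over arbitrarily many scales. The following lemma handles all scales at once.

**Lemma C.1.** *For distinct $\theta_1,\dots,\theta_K\in\mathbb R^p$ there are matrices $G_a\succeq0$ with $\operatorname{Tr}G_a\le3\log K$ such that $v_{ab}v_{ab}^\top\preceq G_a+G_b$ for all $a\ne b$, where $v_{ab}=(\theta_b-\theta_a)/|\theta_b-\theta_a|$.*

*Proof.* For a probability vector $\mu$ on $[K]$, let $\mathrm{Ent}(\mu)$ be its entropy and let $\bar\theta(\mu)=\sum_c\mu(c)\theta_c$. For $t\ge0$, define
$$
V_a(\mu)=\sum_c\mu(c)|\theta_c-\theta_a|^2+|\bar\theta(\mu)-\theta_a|^2,\qquad \Psi_{a,t}(\mu)=\mathrm{Ent}(\mu)-\tfrac t2V_a(\mu).
$$
This function is strictly concave, and its maximizer $\mu_{a,t}$ has full support. The maximum equals $\log K$ at $t=0$. It is always nonnegative, as the point mass at $a$ shows. By the envelope theorem, its derivative in $t$ is $-V_a(\mu_{a,t})/2$. Hence
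$$
G_a=\frac32\int_0^\infty\sum_c\mu_{a,t}(c)\,(\theta_c-\theta_a)(\theta_c-\theta_a)^\top\,dt
$$
has trace at most $3\log K$.

Fix $t$ and omit it from the notation. First-order optimality gives, for every $\nu$,
$$
\Psi_a(\mu_a)-\Psi_a(\nu)=\mathrm{KL}(\nu\|\mu_a)+\tfrac t2|\bar\theta(\nu)-\bar\theta(\mu_a)|^2 .
$$
Put $\delta=\theta_a-\theta_b$ and $u=\bar\theta(\mu_a)-\bar\theta(\mu_b)$. Up to a constant, $\Psi_a(\mu)-\Psi_b(\mu)$ equals $2t\langle\delta,\bar\theta(\mu)\rangle$. Adding the identity for $(a,\mu_b)$ to the identity for $(b,\mu_a)$ therefore yields
$$
\mathrm{KL}(\mu_a\|\mu_b)+\mathrm{KL}(\mu_b\|\mu_a)=2t\langle\delta,u\rangle-t|u|^2\le t|\delta|^2 .
$$
By Pinsker's inequality, $\sum_c\min(\mu_a(c),\mu_b(c))\ge1-\sqrt t\,|\delta|/2$.

For every $z\in\mathbb R^p$ and every $c$, we have $\langle z,\theta_c-\theta_a\rangle^2+\langle z,\theta_c-\theta_b\rangle^2\ge\langle z,\delta\rangle^2/2$. Consequently,
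$$
z^\top(G_a+G_b)z\ge\frac34\langle z,\delta\rangle^2\int_0^{4/|\delta|^2}\Big(1-\frac{\sqrt t\,|\delta|}2\Big)dt=\frac{\langle z,\delta\rangle^2}{|\delta|^2}.\qquad∎
$$

### C.2 A Kantorovich Inequality for Two Covariances

Let $0\preceq\Gamma\preceq(\kappa-1)I$ and write $\Gamma[u]=u^\top\Gamma u$. For $u\perp z$ and $s\in[0,1]$,
$$
\Gamma[u]\le\kappa\Big(s^2\big(|z|^2+\Gamma[u+z]\big)+(1-s)^2|u|^2\Big).\tag{7}
$$
Indeed, $u=s(u+z)+((1-s)u-sz)$, so
$$
\Gamma[u]^{1/2}\le s\,\Gamma[u+z]^{1/2}+\sqrt{\kappa-1}\,\big((1-s)^2|u|^2+s^2|z|^2\big)^{1/2},
$$
and (7) follows by Cauchy–Schwarz.

**Lemma C.2.** *Let $I\preceq\Sigma_a,\Sigma_b\preceq\kappa I$ and $w=w_0+w_1+w_2+w_3$. Suppose that all of the following numbers vanish:*
$$
\langle w_i,w_j\rangle\ \ (i\ne j),\qquad \langle\Sigma_a(w_0+w_1),w_i\rangle\ \ (i=2,3),\qquad \langle\Sigma_b(w_0+w_2),w_i\rangle\ \ (i=1,3).\tag{8}
$$
*Then $w'=w-w_3$ satisfies $\|w'\|_a+\|w'\|_b\le D_*(\|w\|_a+\|w\|_b)$.*

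*Moreover, for each $\epsilon>0$ there is $\gamma=\gamma(\epsilon,\kappa)>0$ such that the same inequality holds with $D_*+\epsilon$ whenever $|w|=1$, all $|w_i|\le2$, and the numbers in (8) are at most $\gamma$ in absolute value.*

*Proof.* For the first statement, we may assume that $|w'|=1$. Put $\Gamma=\Sigma_a-I$ and
$$
\beta=|w_2|^2,\qquad m=|w_3|^2+\Gamma[w_2+w_3],\qquad M_0^2=1+m,\qquad U_0^2=1+\Gamma[w_2].
$$
Apply (7) with $u=w_2$, $z=w_3$ and $s=\beta/(m+\beta)$; the case $m=\beta=0$ is trivial. This gives $U_0\le F(M_0,\beta)$, where $F$ is the function in Lemma D.2. That lemma yields
$$
U_0-D_*M_0\le\lambda(\beta-\tfrac12),\qquad 1-D_*=F(1,\beta)-D_*\le\lambda(\beta-\tfrac12).
$$
Let $U=\|w'\|_a$ and $M=\|w\|_a$. By (8), $U^2=U_0^2+g$ and $M^2=M_0^2+g$, where $g=\Gamma[w_0+w_1]\ge0$.

If $U_0\ge M_0$, then $U-M\le U_0-M_0$ and $M\ge M_0$, so $U-D_*M\le U_0-D_*M_0$. If $U_0<M_0$, then $U-D_*M\le(1-D_*)M\le1-D_*$. In both cases,
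$$
\|w'\|_a-D_*\|w\|_a\le\lambda(|w_2|^2-\tfrac12).
$$
By symmetry, $\|w'\|_b-D_*\|w\|_b\le\lambda(|w_1|^2-\tfrac12)$. Add the two inequalities and use $|w_1|^2+|w_2|^2\le1$.

For the second statement, restrict both quadratic forms to the span of the $w_i$. We may then work in $\mathbb R^4$, where the admissible vectors and matrices form a compact set. Counterexamples with $\gamma\to0$ would have a limit point contradicting the first statement. ∎

### C.3 Proof of Theorem 3.2

Let $J=2J'+1$, where $J'$ will depend only on $\epsilon$ and $\kappa$. Let $A_a^0$ be spanned by the eigenvectors of $G_a$ with eigenvalues above $1/\log K$. Its dimension is at most $3(\log K)^2$. Take $L$ from Theorem 2.1.

Fix a pair $a\ne b$ and put $v=v_{ab}$. Denote the projections onto $A^j,B^j,H^j$ by $P_a^j,P_b^j,P_0^j$. Throughout, $K$ is sufficiently large.

*Step 1: A bounded splitting of $v$.* Since $vv^\top\preceq G_a+G_b$, we can write $v=G_a^{1/2}u_a+G_b^{1/2}u_b$ with $|u_a|^2+|u_b|^2\le1$. Projecting the two terms onto $A^0$ and $B^0$ gives
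$$
v=x+y+e,\qquad x\in A^0,\quad y\in B^0,\quad |x|,|y|\le\sqrt{3\log K},\quad |e|\le2/\sqrt{\log K}.
$$
Let $Q=I-P_0^1$. By (4), $|\langle Qx,Qy\rangle|\le3/\log K$, and so $|Qy|^2\le|x+y|^2+6/\log K\le2$. With $x'=x+P_0^1y$ and $y'=Qy$, we obtain
$$
v=x'+y'+e,\qquad x'\in A^1,\quad y'\in B^1,\quad |x'|\le3,\quad |y'|\le2.\tag{9}
$$

*Step 2: Choice of a level.* Let $w$ be a unit maximizer of (1) over $\mathbb R^p$. Comparison with $v$ shows that $\langle w,v\rangle\ge\kappa^{-1/2}$.

The quantity $|P_a^jw|^2+|P_b^jw|^2+|P_0^jw|^2$ is nondecreasing in $j$ and at most $3$. For some $j\in\{1,3,\dots,J-2\}$, it therefore increases by at most $\sigma^2=3/J'$ between $j$ and $j+2$. Each of the three projections of $w$ then changes by at most $\sigma$ between any two of the levels $j,j+1,j+2$. Define
$$
w_0=P_0^jw,\qquad w_1=P_a^jw-w_0,\qquad w_2=P_b^jw-w_0,\qquad w_3=w-w_0-w_1-w_2 .
$$
The first three vectors lie in $L$ and have norm at most $1$. Also $|w_3|\le2$.

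*Step 3: Approximate orthogonality.* The vector $w_2$ is within $2\sigma$ of $P_b^{j+2}w-P_0^{j+2}w=(I-P_0^{j+2})P_b^{j+2}w$. It is therefore within $3\sigma$ of $(I-P_0^{j+2})P_b^{j+1}w$. By (4),
$$
|P_a^{j+1}w_2|\le3\sigma+(\log K)^{-2}.
$$
Moreover, $|P_a^{j+1}(w_2+w_3)|=|P_a^{j+1}w-P_a^jw|\le\sigma$. Put $\xi=4\sigma+(\log K)^{-2}$. Together with the symmetric estimates, we obtain
$$
|P_a^{j+1}w_2|,\quad |P_a^{j+1}w_3|,\quad |P_b^{j+1}w_1|,\quad |P_b^{j+1}w_3|\ \le\ \xi .
$$
By (3), $A^{j+1}$ contains $w_0$, $w_1$, $\Sigma_a(w_0+w_1)$ and $x'$. Likewise, $B^{j+1}$ contains $w_0$, $w_2$, $\Sigma_b(w_0+w_2)$ and $y'$. Hence every number in (8) is at most $\kappa\xi$ in absolute value. By (9),
$$
|\langle w_3,v\rangle|\le5\xi+4/\sqrt{\log K}.
$$

*Step 4: Conclusion.* Choose $J'$ and then $K_0$ so large that $\kappa\xi\le\gamma(\epsilon/2,\kappa)$. Use $w'=w-w_3\in L$ in (1). Lemma C.2 gives
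$$
\mathsf{SNR}_{ab}(L)\ge\frac{1-\sqrt\kappa\,(5\xi+4/\sqrt{\log K})}{D_*+\epsilon/2}\ \mathsf{SNR}_{ab}(\mathbb R^p).
$$
For $J'$ and $K_0$ large enough, the prefactor is at least $1/(D_*+\epsilon)$. These choices depend neither on the pair nor on the mixture. The theorem follows with $\tau=1-1/(J+2)$. ∎

### C.4 Proofs of Propositions 3.1 and 3.3

For Proposition 3.1, apply (7) with $\Gamma=\Sigma_a-I$, $u=P_Lw$, $z=w-u$ and $s=D_1/\sqrt\kappa$. By (2) with $\beta=1$,
$$
\|u\|_a^2-|u|^2\le D_1^2\big(\|w\|_a^2-|u|^2\big)+(D_1^2-1)|u|^2 .
$$
Thus $\|P_Lw\|_a\le D_1\|w\|_a$ for every $a$. The numerator of (1) is unchanged by $P_L$, so $\mathrm{Dist}(L)\le D_1$. For $r\ge N$, take the span of one maximizer of (1) per pair. ∎

For Proposition 3.3, let $L$ be the given subspace. Normalize its maximizers so that $\|w_{ab}\|_a+\|w_{ab}\|_b=1$. Then $|w_{ab}|\le1/2$, so $X=P_L/4$ is feasible. The optimal $X$ therefore has trace at most $r/4$, and at most $\kappa r/\epsilon^2$ of its eigenvalues exceed $\epsilon^2/(4\kappa)$.

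For the optimal vectors, $w_{ab}w_{ab}^\top\preceq X$ implies $|w_{ab}-P_{\widehat L}w_{ab}|\le\epsilon/(2\sqrt\kappa)$. Hence $\|P_{\widehat L}w_{ab}\|_a+\|P_{\widehat L}w_{ab}\|_b\le1+\epsilon$. The numerator of (1) is again unchanged, because $\widehat L$ contains the center differences. ∎

## D Auxiliary Lemmas

**Lemma D.1.** *Identity (1) holds. Moreover, fix the parameters and $L$, and replace each $\Sigma_a$ by $\sigma^2\Sigma_a$. Under uniform labels, the Bayes error $R_\sigma$ of a projected observation satisfies $-2\sigma^2\log R_\sigma\to\mathsf{SNR}(L)^2$ as $\sigma\to0$, where $\mathsf{SNR}(L)$ is computed at $\sigma=1$.*

*Proof.* At a minimizer of $\max(Q_a,Q_b)$ the two values agree, since otherwise one could move toward the center with the larger value. So $\mathsf{SNR}_{ab}(L)$ is the least $s$ for which the ellipsoids $\{Q_a\le s^2\}$ and $\{Q_b\le s^2\}$ meet. By the separation theorem, they meet if and only if $\langle w,\theta_b-\theta_a\rangle\le s(\|w\|_a+\|w\|_b)$ for all $w\in L$. This proves (1).

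Thresholding along a maximizer of (1) gives a test between $a$ and $b$ with both errors equal to $\Phi(-\mathsf{SNR}_{ab}(L)/\sigma)$, where $\Phi$ is the standard normal distribution function. Choosing a label that wins all its tests gives $R_\sigma\le(K-1)\Phi(-\mathsf{SNR}(L)/\sigma)$.

Conversely, take a pair attaining $\mathsf{SNR}(L)$. Integrate the smaller of its two projected densities over a ball of radius $\sigma$ around the point where the ellipsoids meet. This gives $R_\sigma\ge c\exp(-(\mathsf{SNR}(L)+\sigma)^2/(2\sigma^2))$, with $c>0$ independent of $\sigma$. ∎

**Lemma D.2.** *For $M\ge1$ and $\beta\ge0$, put $m=M^2-1$ and*
$$
F(M,\beta)=\Big(1+\frac{\kappa m\beta}{m+\beta}\Big)^{1/2},\qquad F(1,0)=1 .
$$
*There is $\lambda=\lambda(\kappa)>0$ such that $F(M,\beta)\le D_*M+\lambda(\beta-\frac12)$ everywhere.*

*Proof.* We first show that $F$ is concave. It is continuous, so it suffices to consider $M>1$ and $\beta>0$. Let dots denote derivatives along a line in the $(M,\beta)$ plane. Put
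$$
s=\frac\beta{m+\beta},\qquad X=2sM\dot M,\qquad Y=(1-s)\dot\beta,\qquad Z=sX+(1-s)Y .
$$
Differentiation gives $2F\dot F=\kappa Z$ and
$$
\frac{F\ddot F}{\kappa}=\frac{X^2}{4M^2}-\frac{(X-Y)^2}{m+\beta}-\frac{\kappa Z^2}{4F^2}.
$$
Since $X=Z+(1-s)(X-Y)$, Cauchy–Schwarz yields
$$
X^2\le\Big(\frac{4F^2}\kappa+(1-s)^2(m+\beta)\Big)\Big(\frac{\kappa Z^2}{4F^2}+\frac{(X-Y)^2}{m+\beta}\Big).
$$
The first factor equals $4/\kappa+4sm+(1-s)m$, which is at most $4M^2$. Hence $\ddot F\le0$.

Now take $\beta=1/2$ and $m=(\sqrt\kappa-D_*)/(2D_*)$, so that $s=D_*/\sqrt\kappa$. At this point, (2) gives
$$
F^2-D_*^2M^2=1-D_*^2+\tfrac12(\sqrt\kappa-D_*)^2=0 .
$$
Also $\partial_MF=\kappa s^2M/F=D_*$, and $\lambda:=\partial_\beta F>0$. The asserted bound is the tangent plane of $F$ at this point. ∎
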